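# A Doubly Exponential Lower Bound for Peaceman-Rachford Splitting on the Doubly Nonnegative Relaxation of the Minimum Cut Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Pong, Sun and Wolkowicz solve the doubly nonnegative, **DNN**, relaxation of the minimum cut problem, **MC**, with the strictly contractive Peaceman-Rachford splitting method, **sPRSM**. They accelerate it by returning redundant constraints to the subproblems. We determine a worst-case limit of this approach.

We construct unweighted vertex separator instances on $n$ vertices for which the **DNN** relaxation is exact and has a unique, sharp, rank-one minimizer, of norm $n+1$. Start **sPRSM** at the origin or at the barycenter, with zero multiplier and any constant penalty $\beta$. Then its iterates stay at distance at least $n/4$ from the minimizer for $\beta\,2^{2^{\Omega(\sqrt n)}}$ iterations. This holds for every choice of redundant convex constraints. For any fixed order of the Lasserre hierarchy, the instances can be chosen so that it also holds when all cuts of that order are added. We give a doubly exponential upper bound for instances with a zero cut and a unique **DNN** minimizer. We also show that eigenvector rounding can miss the separator for equally long from a warm start, and that a rational dual certificate that no separator exists can need $2^{\Omega(\sqrt n)}$ bits.

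**Key Words:** Doubly nonnegative relaxation, min-cut, vertex separator, Peaceman-Rachford splitting method, redundant constraints, iteration lower bound.

**AMS Subject Classification:** 05C70, 90C22, 90C25, 90C27, 90C60

## 1 Introduction

In **MC** we split the vertices of a graph $G=(\mathcal V,\mathcal E)$ into sets $S_1,\dots,S_k$ of prescribed sizes $m_1,\dots,m_k$, so that as few edges as possible join two of the first $k-1$ sets. The minimum is denoted by $\operatorname{cut}(m)$. We take $k=3$. Then $\operatorname{cut}(m)=0$ says that $G$ has a vertex separator with the prescribed sizes.

The method **FRSMR** of Li, Pong, Sun and Wolkowicz [13] regularizes the **DNN** relaxation by facial reduction, **FR**, and splits it into a semidefinite and a polyhedral subproblem. It tightens both subproblems with redundant constraints and then applies the **sPRSM** of [6]. The evidence for acceleration in [13] is numerical. We ask what could be guaranteed if the redundant constraints were chosen as well as possible, regardless of their cost.

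Recent theory for splitting methods is favourable when the minimizer is well behaved. Kang, Jiang and Yang [10] prove local linear convergence of **ADMM** for semidefinite programming, **SDP**, at strictly complementary limits. Kang [9] proves eventual linear convergence for Boolean moment relaxations that have a unique rank-one optimum and a strictly complementary certificate. The time needed to enter that regime is left open there.

On the negative side, Kang and Yang [11] construct regions of slow convergence by letting a perturbation of the conic data tend to zero. High singularity degree also allows small residuals far from the solution set [15, 17], and Hu [7] shows that it occurs in relaxations of binary programs. O'Donnell [14], Raghavendra and Weitz [16], and Hakoniemi [5] design polynomial systems whose low-degree sum-of-squares certificates need exponentially many bits.

In all these examples the constraints or the real data are freely chosen. In **MC** the constraints are fixed and strictly feasible after **FR**, and the only data are a simple graph and three integers. We know of no earlier superpolynomial iteration lower bound in this setting.

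### 1.1 Main Contributions

For $r\ge2$ and $d\ge\max\{r,d_0\}$, where $d_0$ is an absolute constant, we construct two instances, each with $n=O(r^8d^2)$ vertices. The first has a zero cut, and its **DNN** relaxation has a unique minimizer $Y^*$. This minimizer is rank one and sharp, and it admits a strictly complementary dual solution (Theorem 2.4, Remark 2.5). Items 1–3 below assume a zero initial multiplier and constant parameters $\beta>0$, $\gamma\in(0,1)$.

1. **Iteration lower bound** (Theorem 3.2). From every start in a ball that contains the origin and the barycenter, the iterates stay $n/4$ away from $Y^*$ for $\beta2^{2^d}$ iterations. The subproblems may contain any closed convex constraints valid for the order-$r$ Lasserre relaxation, and these may change at every iteration.
2. **Iteration upper bound** (Proposition 3.4). On every instance with a zero cut and a unique **DNN** minimizer, **FRSMR** from these two standard starts comes within distance $1$ of the minimizer in $(\beta+\frac1{1-\gamma})2^{2^{O(n^2)}}$ iterations.
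3. **Rounding** (Theorem 3.7). From every start near a certain nonoptimal partition, both eigenvector rounding rules of [13] miss the separator for $\beta2^{2^d}$ iterations, under the usual sign convention for the leading eigenvector.
4. **Certificates** (Theorem 3.6). For the second instance the **DNN** bound proves that no separator exists. However, any rational multiplier that shows this through the dual function of [13] has at least $2^{d/2}$ bits.

Taking $r=d$, the stall lasts $\beta2^{2^{\Omega(n^{1/10})}}$ iterations even with cuts of order $\Omega(n^{1/10})$. Item 1 gives a negative answer to the analogue for **FRSMR** of the entrance-time question in [9]. The formulation studied in [9] is a different one.

Several ingredients are borrowed. Simulating repeated squaring with Grigoriev's knapsack functionals [4] is the idea of [16], which builds on [14]. Encoding linear equations by weights on a complete graph is familiar from Max-Cut, e.g., [1], and passing from edge cuts to vertex separators goes back at least to [2]. A related repair of cardinality constraints appears in [12], and our energy estimate adapts the contraction argument of [6]. The new steps are a reduction to unweighted **MC** with a linear error bound for the plain **DNN** relaxation, a repair whose cost is doubly exponentially small, and the passage to the actual iterates from the standard starts.

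#### 1.1.1 Outline

Section 2 constructs the instances and analyzes their relaxations. Section 3 treats **sPRSM** and the bounds extracted from it. Section 4 concludes.

### 1.2 Preliminaries

Throughout, $k=3$ and all $m_i\ge2$. Matrix norms are Frobenius norms and $e$ is the all-ones vector. Let
$$\mathcal M_m=\{X\in\{0,1\}^{n\times3}:Xe=e,\ X^Te=m\}.$$
The *lifting* of $X\in\mathcal M_m$ is $Y_X=\binom1{\operatorname{vec}X}\binom1{\operatorname{vec}X}^T$, so $\|Y_X\|=n+1$. Its rows and columns are indexed by $0$ and the pairs $xi$ with $x\in\mathcal V$, $i\in\{1,2,3\}$. The *barycenter* $\widehat Y$ is the average of all liftings. The objective is
$$f(Y)=\langle L,Y\rangle=\sum_{xy\in\mathcal E}(Y_{x1,y2}+Y_{x2,y1}).$$

Let the columns of $\widehat V$ be an orthonormal basis of $\{(x_0,\operatorname{vec}X):Xe=x_0e,\ X^Te=x_0m\}$. The two sets used by **FRSMR** are
$$\mathcal W=\{\widehat VR\widehat V^T:R\succeq0,\ \operatorname{trace}R=n+1\}$$
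and the polytope $\mathcal Y$ of symmetric matrices satisfying $Y_{00}=1$, $0\le Y\le1$, the gangster constraints $Y_{xi,xj}=0$ for $i\ne j$, and the redundant equations
$$\sum_xY_{0,xi}=m_i,\qquad \sum_{x\ne y}Y_{xi,yj}=(mm^T-\operatorname{Diag}m)_{ij}.$$
The **DNN** relaxation is $p^*_{\mathbf{DNN}}=\min\{f(Y):Y\in\mathcal F\}$, where $\mathcal F=\mathcal W\cap\mathcal Y$.

Equivalently, $Y\in\mathcal F$ is the Gram matrix of a unit vector $o$ and vectors $a_x,b_x,s_x$ such that all inner products are nonnegative, the three vectors of each vertex are mutually orthogonal, and
$$a_x+b_x+s_x=o,\qquad \sum_xa_x=m_1o,\quad\sum_xb_x=m_2o,\quad\sum_xs_x=m_3o.\tag{1.1}$$
In particular, the block of $Y$ belonging to any pair of elements of $\mathcal V\cup\{0\}$ is nonnegative and its entries sum to $1$.

For $r\ge2$, consider linear functionals $\mathbb E$ on polynomials of degree at most $2r$ in $X$ with the following properties:

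- $\mathbb E1=1$, and $\mathbb E\phi^2\ge0$ whenever $\deg\phi\le r$;
- $\mathbb E$ vanishes on all multiples, of degree at most $2r$, of $X_{xi}^2-X_{xi}$ and of the entries of $Xe-e$ and $X^Te-m$.

The *order-$r$ Lasserre set* $\mathcal F_r$ consists of the resulting matrices $\mathbb EY_X$. It contains all liftings. It is contained in $\mathcal F$, because a product of two binary variables equals its own square, and the gangster constraints then follow from the row sums. For the same reason the triangle inequalities hold on $\mathcal F_2$.

## 2 The instances and their relaxations

Fix $r\ge2$ and $d\ge\max\{r,d_0\}$, where $d_0$ is a sufficiently large absolute constant. Put $J=8r$.

### 2.1 A linear system that squares

We use the variables
$$w_{ij},w'_{ij}\ \ (0\le i\le d),\qquad q^1_{ijl},\dots,q^4_{ijl}\ \ (0\le i<d),\qquad 1\le j,l\le2J.$$
Let $N_0$ be their number. Add $K=10^7(N_0+1)$ *switches* $\sigma_0,\dots,\sigma_{K-1}$, and list all the variables as $p_1,\dots,p_N$. Thus $N=O(dr^2)$. Define
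$$\ell_i=\sum_jw_{ij}-J\sigma_i,\qquad \hat\ell_i=\sum_{j,l}q^1_{ijl}-2J\sum_jw_{ij}+J^2\sigma_i .$$
The homogeneous system $H_0p=0$ consists of the following equations, for all meaningful indices:
$$\sigma_{i+1}=\sigma_i,\qquad w_{ij}+w'_{ij}=\sigma_i,\tag{2.1}$$
$$w_{ij}=q^1_{ijl}+q^2_{ijl},\qquad w_{il}=q^1_{ijl}+q^3_{ijl},\qquad q^4_{ijl}=q^2_{ijl}+w_{il},\tag{2.2}$$
$$2\ell_0=\sigma_0,\qquad \ell_{i+1}=\hat\ell_i\ \ (0\le i<d),\qquad \ell_d=0.\tag{2.3}$$
When the $p_j$ are vectors, $\|H_0p\|^2$ denotes the sum of the squared norms of the residuals.

**Lemma 2.1.** *There is $\mu_0=\mu_0(r,d)>0$ such that $\|H_0p\|^2\ge\mu_0\sum_j\|p_j\|^2$ for all vectors satisfying $0\le\langle p_j,p_l\rangle\le\|p_j\|^2$ for all $j,l$.*

*Proof.* The Gram matrices of such families with trace $1$ form a compact set. So it suffices to show that $H_0p=0$ implies $p=0$.

If three of the vectors satisfy $p''=p+p'$, then $\|p\|^2+\langle p,p'\rangle=\langle p,p''\rangle\le\|p\|^2$, and hence $p\perp p'$. Let $\sigma$ be the common value of the switches, and drop the subscripts $ijl$. We obtain
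$$w_{ij}\perp w'_{ij},\qquad q^1\perp q^2,\qquad q^1\perp q^3,\qquad q^2\perp w_{il}.$$
The first relation and nonnegativity give $q^1\perp w'_{ij}$. Therefore
$$\langle w_{ij},w_{il}\rangle=\langle q^1,w_{il}\rangle=\|q^1\|^2=\langle q^1,\sigma\rangle .$$
It follows that $\|\ell_i\|^2=\langle\hat\ell_i,\sigma\rangle=\langle\ell_{i+1},\sigma\rangle$ for $i<d$. From $\ell_d=0$ we get $\ell_{d-1}=\dots=\ell_0=0$, and so $\sigma=0$. The orthogonal decompositions in (2.1) and (2.2) now force all the vectors to vanish. □

### 2.2 The graphs

Let $Hp=h$ denote either the system $H_0p=0$, or this system together with the equation $\sigma_0=1$. The construction below turns the former into the *first instance* and the latter into the *second instance*.

Introduce $\nu=2N+2$ *nodes* $0,\dots,N,\bar0,\dots,\bar N$. For scalars or vectors $\zeta_u$ indexed by the nodes, set
$$Q[\zeta]=\sum_{j=0}^N\|\zeta_j+\zeta_{\bar j}\|^2+\sum_i\Big\|\sum_{j=1}^NH_{ij}(\zeta_j+\zeta_0)-2h_i\zeta_0\Big\|^2=\sum_{u,v}Q_{uv}\langle\zeta_u,\zeta_v\rangle .$$
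The matrix $Q$ is integral and positive semidefinite, and $4$ divides $e^TQe$. Define
$$\kappa=2\max_{u\ne v}|Q_{uv}|+2J,\qquad\omega_{uv}=\kappa-Q_{uv}\ \ (u\ne v),\qquad D_u=\sum_{v\ne u}\omega_{uv},\qquad\Lambda=10^7\nu\kappa .$$
Then $\max\{2J,\kappa/2\}\le\omega_{uv}\le3\kappa/2$. The prescribed sizes are the integers
$$m_3=\tfrac12(\kappa\nu^2-e^TQe),\qquad m_2=\tfrac12(\nu\Lambda-m_3),\qquad m_1=m_2+\pi,\quad\text{where }\pi=m_2+m_3+1.$$

**Definition 2.2.** *The graph $G$ consists of:*

- *a set $T_u$ of $\Lambda-D_u$ vertices for each node $u$;*
- *a set $C_{uv}$ of $2\omega_{uv}$ vertices, called connectors, for each unordered pair $u\ne v$, each adjacent to all of $T_u\cup T_v$;*
- *a clique $P$ of $\pi$ vertices, each adjacent to all of $T_0$.*

*There are no other edges.*

The number of connectors is $n_C=\sum_uD_u$. Hence
$$n=\nu\Lambda+\pi=m_1+m_2+m_3,\qquad n_C\le\tfrac32\kappa\nu^2,\qquad \pi\le\nu\Lambda,\qquad 3\pi-n=m_3+2\le10^{-6}n.\tag{2.4}$$

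A node other than $0$ occurs in $O(J)$ of the linear forms in $Q[\zeta]$. At most two of these come from (2.3) and have coefficients $O(J^2)$. The others have coefficients $O(1)$. So $\kappa=O(r^4)$, and
$$10^7\le n=O(r^8d^2).\tag{2.5}$$

We record one identity. Write $\delta_u=1-\|\zeta_u\|^2$. Expanding $\frac12\sum_{u,v}(\kappa-Q_{uv})(1-\langle\zeta_u,\zeta_v\rangle)$ and removing the diagonal terms gives
$$\sum_{\{u,v\}}\omega_{uv}(1-\langle\zeta_u,\zeta_v\rangle)=m_3+\tfrac12Q[\zeta]-\tfrac\kappa2\Big\|\sum_u\zeta_u\Big\|^2-\tfrac12\sum_u(\kappa-Q_{uu})\delta_u.\tag{2.6}$$

Given $p\in\{0,1\}^N$, put $\zeta_0=1$, $\zeta_j=2p_j-1$ for $j\ge1$, and $\zeta_{\bar j}=-\zeta_j$. Place $P$ in $S_1$. Place $T_u$ in $S_1$ if $\zeta_u=1$, and in $S_2$ otherwise. Place $C_{uv}$ with $T_u\cup T_v$ if $\zeta_u=\zeta_v$, and in $S_3$ otherwise. Let $X(p)$ be the incidence matrix of this assignment.

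**Lemma 2.3.** *The entries of $X(p)$ have degree at most $2$ in $p$, and no edge joins $S_1$ to $S_2$. With $\Phi=\|Hp-h\|^2$, the column sums of $X(p)$ are $(m_1-\Phi,\ m_2-\Phi,\ m_3+2\Phi)$.*

*Proof.* The first two claims are immediate. We have $\sum_u\zeta_u=0$ and $Q[\zeta]=4\Phi$, so (2.6) gives $|S_3|=m_3+2\Phi$. Also $|S_1|-|S_2|=\pi+\Lambda\sum_u\zeta_u=\pi$. □

Taking $p=0$ gives $m_3+2\ge|C_{0\bar0}|\ge4J$, so all $m_i\ge2$. For the first instance, $X^*=X(0)$ belongs to $\mathcal M_m$ and has cut zero. We write $Y^*=Y_{X^*}$.

### 2.3 The DNN relaxation

**Theorem 2.4.**

1. *For the first instance there is $\mu>0$ such that $f(Y)\ge\mu\|Y-Y^*\|$ for all $Y\in\mathcal F$. In particular, $Y^*$ is the unique minimizer, and $X^*$ is the only partition with cut zero.*
2. *For the second instance, $p^*_{\mathbf{DNN}}>0$.*

*Proof.* Take $Y\in\mathcal F$, with vectors as in (1.1), and put $\varepsilon=f(Y)$. We write $A\lesssim\varepsilon$ if $A\le c\varepsilon$ for a constant $c$ that depends only on the instance.

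Let $z_x=a_x-b_x$ and $\rho_x=\|s_x\|^2$, so that $\|z_x\|^2=1-\rho_x$. For an edge $xy$, let $\varepsilon_{xy}=\langle a_x,b_y\rangle+\langle b_x,a_y\rangle$. These numbers sum to $\varepsilon$, and
$$\langle z_x,z_y\rangle=\langle o-s_x,o-s_y\rangle-2\varepsilon_{xy}\ge1-\rho_x-\rho_y-2\varepsilon_{xy}.\tag{2.7}$$

*Step 1: the clique.* A vertex $x\in P\cup T_0$ is adjacent to every other vertex of $P$. By (1.1),
$$\pi\|b_x\|^2=\sum_{y\in P}\langle b_x,a_y+b_y+s_y\rangle\le\varepsilon+(m_2+m_3)\|b_x\|^2 .$$
Thus $\|b_x\|^2\le\varepsilon$. Since $z_x-o=-2b_x-s_x$, we get
$$\|z_x-o\|^2\le4\varepsilon+\rho_x\qquad(x\in P\cup T_0).\tag{2.8}$$
With $\theta=\sum_{x\in P}(z_x-o)$ and $\rho_P=\sum_{x\in P}\rho_x$, it follows that $\|\theta\|^2\le4\pi^2\varepsilon+\pi\rho_P$.

*Step 2: the connectors.* Let $\zeta_u$ and $\tau_u$ be the averages of $z_x$ and $\rho_x$ over $T_u$, and let $\delta_u=1-\|\zeta_u\|^2$. The average of $\|z_x-\zeta_u\|^2$ over $T_u$ equals $\delta_u-\tau_u$. In particular, $0\le\tau_u\le\delta_u$.

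For $c\in C_{uv}$, put $\xi_c=z_c-\frac12(\zeta_u+\zeta_v)$, and let $\varepsilon_c$ be the sum of $\varepsilon_{cx}$ over the edges at $c$. Expand $\|\xi_c\|^2$ and apply (2.7), averaged over $T_u$ and over $T_v$. This yields
$$\rho_c\ge\|\xi_c\|^2+\tfrac12(1-\langle\zeta_u,\zeta_v\rangle)+\tfrac14(\delta_u+\delta_v)-\tau_u-\tau_v-2\varepsilon_c .$$
Sum over all connectors, noting that each node $u$ occurs $2D_u$ times. Then use (2.6) and
$$m_3=\sum_c\rho_c+\sum_u(\Lambda-D_u)\tau_u+\rho_P .$$
With $\Xi=\sum_c\|\xi_c\|^2$, the result is
$$\Xi+\rho_P+\tfrac12Q[\zeta]+\tfrac12\sum_u(D_u-\kappa+Q_{uu})\delta_u+\sum_u(\Lambda-3D_u)\tau_u\le\tfrac\kappa2\Big\|\sum_u\zeta_u\Big\|^2+2\varepsilon.\tag{2.9}$$
All coefficients on the left are positive, because $\kappa<D_u\le\frac32\nu\kappa$.

*Step 3: the balance equation.* From $\sum_xz_x=\pi o$ we obtain $\Lambda\sum_u\zeta_u=-\theta-\sum_c\xi_c$. By (2.4),
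$$\tfrac\kappa2\Big\|\sum_u\zeta_u\Big\|^2\le\frac\kappa{\Lambda^2}\big(n_C\Xi+\pi\rho_P+4\pi^2\varepsilon\big)\le10^{-7}(\Xi+\rho_P)+4\kappa\nu^2\varepsilon .$$
Substituting in (2.9) gives
$$\Xi,\ \rho_P,\ Q[\zeta],\ \delta_u\ \lesssim\ \varepsilon.\tag{2.10}$$
Consequently $\|z_x-\zeta_u\|^2\lesssim\varepsilon$ and $\rho_x\lesssim\varepsilon$ for $x\in T_u$. By (2.8), also $\|\zeta_0-o\|^2\lesssim\varepsilon$.

*Step 4: the linear system.* For $1\le j\le N$, choose $x_j\in T_j$ and set $p_j=a_{x_j}=\frac12(z_{x_j}+o-s_{x_j})$. Then $\|2p_j-\zeta_j-\zeta_0\|^2\lesssim\varepsilon$, and (2.10) gives
$$\sum_i\Big\|\sum_jH_{ij}p_j-h_io\Big\|^2\lesssim\varepsilon .$$
Moreover, $0\le\langle a_x,a_y\rangle\le\langle a_x,o\rangle=\|a_x\|^2$. Lemma 2.1 therefore gives $\|p_j\|^2\lesssim\varepsilon$ for all $j$.

In the second instance, we now have both $\|\sigma_0\|^2\lesssim\varepsilon$ and $\|\sigma_0-o\|^2\lesssim\varepsilon$. Hence $1\lesssim\varepsilon$, which proves Item 2.

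In the first instance, we have $\|\zeta_j+o\|^2\lesssim\varepsilon$ for $j\ge1$, and $\|\zeta_j+\zeta_{\bar j}\|^2\le Q[\zeta]\lesssim\varepsilon$ for $j\ge0$. Together with (2.8) and (2.10), this gives $\|z_x-z_x^*o\|^2\lesssim\varepsilon$ for every vertex, where $z^*_x=X^*_{x1}-X^*_{x2}$.

Let $i(x)$ be the part containing $x$ in $X^*$, and put $\mu_x=1-Y_{0,x\,i(x)}$. In each of the three cases for $i(x)$ we have $\mu_x\le\|z_x-z_x^*o\|^2$. The $(x,y)$ block of $Y$ has mass at most $\mu_x+\mu_y$ outside position $(i(x),i(y))$. Thus $\|Y-Y^*\|\lesssim\varepsilon$. □

**Remark 2.5.** Item 1 implies strict complementarity. Consider the sum of $\langle I-Y^*/(n+1),Y\rangle$ and the slacks of all bounds active at $Y^*$. After we subtract a small positive multiple of this sum from $f$, the point $Y^*$ is still optimal. The perturbed problem has optimal multipliers by strict feasibility [13, Theorem 2.15]. Adding the perturbation back makes them strictly complementary.

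### 2.4 A distant, almost optimal point

Identify functions of bits with multilinear polynomials. For $s$ bits and $\alpha\in\mathbb R$, the *knapsack functional* is defined by
$$\mathbb K^s_\alpha\Big(\prod_{j\in S}w_j\Big)=\prod_{j=0}^{|S|-1}\frac{\alpha-j}{s-j}.$$
Checking monomials shows that it vanishes on $(\sum_jw_j-\alpha)\phi$ whenever $\deg\phi\le s-1$. Grigoriev [4] proved that $\mathbb K^s_\alpha(\phi^2)\ge0$ for $\deg\phi\le r'$, provided that $r'\le s/2$ and $r'-1<\alpha<s-r'+1$.

Call a linear functional $\mathbb E$ on functions of $2J$ bits *$\alpha$-good* if $\mathbb E1=1$ and
$$\mathbb E\phi^2\ge0\ \ (\deg\phi\le4r),\qquad \mathbb E\Big[\Big(\sum_jw_j-\alpha\Big)\phi\Big]=0\ \ (\deg\phi\le8r-1).$$
Thus $\mathbb K^{2J}_\alpha$ is $\alpha$-good for $J\le\alpha\le J+1$. The next lemma lets us move a tiny nonintegral number of vertices between two parts.

**Lemma 2.6.** *Let $t^*\in\{0,1\}^{2J}$ have $J$ ones. Let $\eta>0$ satisfy $\vartheta:=J16^J\eta\le1$. Then there is a $(J-\eta)$-good functional $\mathbb E$ on bits $t_1,\dots,t_{2J}$ with $\mathbb E|t_j-t^*_j|\le\vartheta$ for all $j$.*

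*Proof.* Let $\mathbb A_\alpha$ set the bits with $t_j^*=0$ to zero and apply $\mathbb K^J_\alpha$ to the others. Define
$$\mathbb E_\alpha=(1-\vartheta)\mathbb A_\alpha+\vartheta\,\mathbb K^{2J}_\alpha,\qquad\mathbb E=\mathbb E_{J-\eta}.$$
Both summands satisfy the linear conditions. The value $\mathbb E|t_j-t_j^*|$ is either $\vartheta\frac{J-\eta}{2J}$ or $(1-\vartheta)\frac\eta J+\vartheta\frac{J+\eta}{2J}$, and both are at most $\vartheta$.

It remains to prove positivity. Put $\alpha=J-\eta$ and $t_S=\prod_{j\in S}t_j$. Then
$$(\alpha-|S|)\,t_S=\sum_{j\notin S}t_{S\cup\{j\}}-\Big(\sum_jt_j-\alpha\Big)t_S .$$
So any $\phi$ of degree at most $4r$ can be written as $\phi'+(\sum_jt_j-\alpha)\psi$, with $\phi'$ homogeneous of degree $4r$ and $\deg\psi<4r$. The linear conditions give $\mathbb E\phi^2=\mathbb E\phi'^2$. It therefore suffices to show that $M_\alpha=(\mathbb E_\alpha t_{S\cup S'})_{|S|=|S'|=4r}$ is positive semidefinite.

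The functional $\mathbb A_J$ is evaluation at $t^*$, and $\mathbb K_J^{2J}$ is the average over all $J$-subsets. Hence $M_J\succeq\vartheta\binom{2J}J^{-1}UU^T$, where $U$ is the inclusion matrix of $4r$-subsets in $J$-subsets. The eigenvalues of $UU^T$ are the positive integers
$$\binom{J-i}{4r-i}\binom{2J-4r-i}{J-4r},\qquad0\le i\le4r;$$
see [3, Chapter 6]. Thus $M_J\succeq\vartheta4^{-J}I$.

On $[J-1,J]$, each knapsack moment that occurs is a product of at most $J$ factors with values in $[0,1]$ and slopes at most $1$. So the entries of $M_{J-\eta}-M_J$ are at most $J\eta$ in absolute value. This matrix has order at most $4^J$, and its norm is at most $4^JJ\eta=\vartheta4^{-J}$. □

**Theorem 2.7.** *For each of the two instances there is $\widetilde Y\in\mathcal F_r$ with $f(\widetilde Y)\le2^{-2^d}$. For the first instance there is also $X'\in\mathcal M_m$, with lifting $Y'$, such that*
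$$\|\widetilde Y-Y'\|\le0.003n,\qquad\|\widetilde Y_{:0}-Y'_{:0}\|\le0.002\sqrt n,\tag{2.11}$$
$$1+\langle X',X^*\rangle\le0.334n,\qquad\|Y'-Y^*\|\ge1.332n.\tag{2.12}$$

*Proof.* Put $\eta_i=2^{-2^i}$ and $\eta=\eta_d^2$. By (2.5) and $d\ge\max\{r,d_0\}$,
$$4J^216^Jn\le2^{2^d}.\tag{2.13}$$
In particular, Lemma 2.6 applies to this $\eta$.

*Step 1: an assignment with slightly wrong sizes.* Treat the $w_{ij}$ as free bits. Set all switches to $1$, set $w'_{ij}=1-w_{ij}$ and $q^1_{ijl}=w_{ij}w_{il}$, and determine $q^2,q^3,q^4$ from (2.2). This gives a binary vector $p(w)$, each entry of which depends on at most two bits. It satisfies (2.1), (2.2) and $\sigma_0=1$, and it has $\hat\ell_i=\ell_i^2$. In both instances,
$$\Phi=(2\ell_0-1)^2+\sum_{i<d}(\ell_{i+1}-\ell_i^2)^2+\ell_d^2=\eta+\sum_{i=0}^d(\ell_i-\eta_i)\phi_i,\qquad\deg\phi_i\le3.\tag{2.14}$$
The second equality holds because $\Phi$ takes the value $\eta$ at $\ell=(\eta_0,\dots,\eta_d)$.

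*Step 2: correcting the sizes.* In $X(p(w))$, the sets $T_0$, $T_{\bar0}$ and $C_{0\bar0}$ always lie in $S_1$, $S_2$ and $S_3$, respectively. Choose disjoint sets $B_1,B_2$, each containing $J$ vertices of $C_{0\bar0}$. In addition, $B_1$ contains $J$ vertices of $T_0$, and $B_2$ contains $J$ vertices of $T_{\bar0}$.

Give each $x\in B_i$ a new bit $t_x$. Reassign $x$ to $S_3$ if $t_x=1$, and to $S_i$ otherwise. The resulting matrix $\widetilde X(w,t)$ is binary, has row sums $1$, and has entries of degree at most $4$. By Lemma 2.3, its $i$-th column sum is
$$m_i-\Phi+J-\sum_{x\in B_i}t_x,\qquad i=1,2.\tag{2.15}$$

Let $\mathbb E$ be the tensor product of $\mathbb K^{2J}_{J+\eta_i}$ on the blocks $(w_{ij})_j$, $0\le i\le d$, and the functional of Lemma 2.6 on each of $B_1,B_2$. Here $t^*$ records the original assignment. The moment matrix of $\mathbb E$ for degree at most $4r$ is a principal submatrix of a Kronecker product of positive semidefinite matrices. So $\mathbb E\phi^2\ge0$ for $\deg\phi\le4r$.

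By (2.14) and (2.15), each entry of $\widetilde X^Te-m$ is a combination of the block equations with multipliers of degree at most $3$. A polynomial of degree at most $2r-1$ in $\widetilde X$ has degree at most $8r-4$ in the bits. Its product with such an entry is therefore annihilated by $\mathbb E$. Hence $\phi\mapsto\mathbb E\phi(\widetilde X)$ defines a point $\widetilde Y\in\mathcal F_r$.

*Step 3: the objective.* Let $\Delta_x=|t_x-t_x^*|$ on $B_1\cup B_2$, and $\Delta_x=0$ elsewhere. Let $\chi_{xy}$ indicate that the edge $xy$ is cut by $\widetilde X$. If neither end lies in $B_1\cup B_2$, then $\chi_{xy}=0$. Otherwise $\Delta_x+\Delta_y-\chi_{xy}$ is a nonnegative function of at most five bits. It is thus the square of a polynomial of degree at most $5\le4r$. By Lemma 2.6 and (2.13),
$$f(\widetilde Y)=\sum_{xy\in\mathcal E}\mathbb E\chi_{xy}\le4Jn\vartheta=4J^216^Jn\,\eta\le2^{-2^d}.$$

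*Step 4: the distances.* Call a vertex *fixed* if it lies in $P$, or in $T_j\cup T_{\bar j}$ for a switch $p_j$. Its row of $\widetilde X$ is constant. At most $2(N_0+1)\Lambda+n_C\le10^{-6}n$ vertices are not fixed.

The matrix $\mathbb E\widetilde X$ is nonnegative with column sums $m$, so at most $m_i$ fixed vertices lie in $S_i$. We can therefore extend their assignment to some $X'\in\mathcal M_m$.

A block of $\widetilde Y-Y'$ vanishes unless it involves a nonfixed vertex, and every block has squared norm at most $2$. Thus $\|\widetilde Y-Y'\|^2\le4\cdot10^{-6}n(n+1)$, and the squared distance in column $0$ is at most $2\cdot10^{-6}n$. This proves (2.11).

The switches equal $0$ in $X^*$. So the only fixed vertices on which $X'$ and $X^*$ agree are those of $P$. By (2.4), $1+\langle X',X^*\rangle\le1+\pi+10^{-6}n\le0.334n$. Finally,
$$\|Y'-Y^*\|^2=2(n+1)^2-2(1+\langle X',X^*\rangle)^2\ge(1.332n)^2.\qquad\square$$

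## 3 sPRSM for the DNN relaxation

### 3.1 The method with arbitrary redundancies

Fix $\beta>0$ and $\gamma\in(0,1)$, and write $\mathcal P$ for orthogonal projection. We study the iteration
$$\begin{aligned}
W^{t+1}&=\mathcal P_{\mathcal W_t}\big(Y^t+Z^t/\beta\big),&\qquad Z^{t+\frac12}&=Z^t+\gamma\beta(Y^t-W^{t+1}),\\
Y^{t+1}&=\mathcal P_{\mathcal Y_t}\big(W^{t+1}-(L+Z^{t+\frac12})/\beta\big),& Z^{t+1}&=Z^{t+\frac12}+\gamma\beta(Y^{t+1}-W^{t+1}).
\end{aligned}\tag{3.1}$$
For $\mathcal W_t=\mathcal W$ and $\mathcal Y_t=\mathcal Y$, this is **FRSMR** [13, Algorithm 3.1], with $W^t=\widehat VR^t\widehat V^T$.

We call a run *$r$-admissible* if:

- $Z^0=0$;
- all $\mathcal W_t$ and $\mathcal Y_t$ are closed convex sets of symmetric matrices that contain $\mathcal F_r$;
- the matrices in each $\mathcal Y_t$ are entrywise nonnegative.

Since $\mathcal F_r\subseteq\mathcal F$, this covers every way of adding redundant convex constraints to the subproblems, up to and including $\mathcal W_t=\mathcal Y_t=\mathcal F$.

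**Lemma 3.1.** *Consider an $r$-admissible run. Let $\bar Y\in\mathcal F_r$, $\varepsilon=f(\bar Y)$ and $D=\|Y^0-\bar Y\|$. For all $T\ge1$,*
$$\max\{\|Y^T-\bar Y\|^2,\|W^T-\bar Y\|^2\}\le\tfrac98D^2+4T\varepsilon/\beta,\tag{3.2}$$
$$\sum_{t=1}^T\Big[(1-\gamma)\big(\|W^t-Y^{t-1}\|^2+\|Y^t-W^t\|^2\big)+\tfrac2\beta f(Y^t)\Big]\le D^2+2T\varepsilon/\beta.\tag{3.3}$$

*Proof.* Let $y,w,y^+$ be $Y^t,W^{t+1},Y^{t+1}$ minus $\bar Y$. Let $u,\bar u,u^+$ be $Z^t,Z^{t+\frac12},Z^{t+1}$ divided by $\beta$. Testing the two projections against $\bar Y$ gives
$$\langle y+u-w,w\rangle\ge0,\qquad\langle w-\bar u-y^+,y^+\rangle\ge\big(f(Y^{t+1})-\varepsilon\big)/\beta.\tag{3.4}$$
With $c=2\gamma(1-\gamma)$, define
$$E_t=\|u+\gamma y\|^2+c\|y\|^2,\qquad E_{t+\frac12}=\|\bar u-\gamma w\|^2+c\|w\|^2 .$$
The multiplier updates say that $u+\gamma y=\bar u+\gamma w$ and $u^++\gamma y^+=\bar u-\gamma w+2\gamma y^+$. Expanding gives
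$$E_t-E_{t+\frac12}=c\|w-y\|^2+4\gamma\langle y+u-w,w\rangle,$$
$$E_{t+\frac12}-E_{t+1}=c\|y^+-w\|^2+4\gamma\langle w-\bar u-y^+,y^+\rangle .$$
Since $E_0=\gamma(2-\gamma)D^2$, summing and using (3.4) proves (3.3). Since $f\ge0$ on every $\mathcal Y_t$, we also get
$$E_{t+\frac12}\le E_t\le E_0+4\gamma t\varepsilon/\beta .$$

By (3.4), $\|w\|^2\le\|y+u\|^2$ and $\|y^+\|^2\le\|w-\bar u\|^2+2\varepsilon/\beta$. Write
$$y+u=(u+\gamma y)+(1-\gamma)y,\qquad w-\bar u=-(\bar u-\gamma w)+(1-\gamma)w.$$
The Cauchy-Schwarz inequality bounds the squared norms of these two matrices by $\frac{1+\gamma}{2\gamma}E_t$ and $\frac{1+\gamma}{2\gamma}E_{t+\frac12}$. As $(1+\gamma)(2-\gamma)\le9/4$, (3.2) follows with $T=t+1$. □

We can now prove the main result. The matrices $Y^*$, $Y'$ and $\widetilde Y$ are those of Theorems 2.4 and 2.7.

**Theorem 3.2.** *Let $r\ge2$ and $d\ge\max\{r,d_0\}$, and consider the first instance, which has $n=O(r^8d^2)$ vertices. Every $r$-admissible run with $\|Y^0-Y'\|\le n+1$ satisfies*
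$$\|Y^t-Y^*\|\ge n/4\quad\text{and}\quad\|W^t-Y^*\|\ge n/4\qquad\text{for }1\le t\le\beta\,2^{2^d}.$$
*This includes the starts $Y^0=0$ and $Y^0=\widehat Y$.*

*Proof.* Apply (3.2) with $\bar Y=\widetilde Y$. For $t$ in the stated range,
$$\max\{\|Y^t-\widetilde Y\|,\|W^t-\widetilde Y\|\}\le1.061\,\|Y^0-\widetilde Y\|+2.\tag{3.5}$$
By (2.11), $\|Y^0-\widetilde Y\|\le1.004n$, so the right side is at most $1.066n$. By (2.11) and (2.12), $\|\widetilde Y-Y^*\|\ge1.329n$. The difference exceeds $n/4$.

The origin qualifies because $\|Y'\|=n+1$. By symmetry, $\langle\widehat Y,Y_X\rangle$ is the same for all $X\in\mathcal M_m$, and so it equals $\|\widehat Y\|^2$. Thus $\|\widehat Y-Y'\|^2=(n+1)^2-\|\widehat Y\|^2$, and the barycenter qualifies too. □

The residual test of [13, (4.2)] does not detect the stall.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $T$ be an integer with $1\le T\le\beta2^{2^d}$. Then some $1\le t\le T$ satisfies*
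$$\max\{\|Y^t-W^t\|^2,\|Y^t-Y^{t-1}\|^2\}\le\frac{18(n+1)^2}{(1-\gamma)T}\qquad\text{and}\qquad\|Y^t-Y^*\|\ge\frac n4 .$$

*Proof.* Use (3.3) with $\bar Y=Y^*$, so that $\varepsilon=0$ and $D\le3(n+1)$. The maximum on the left is at most $2(\|W^t-Y^{t-1}\|^2+\|Y^t-W^t\|^2)$. □

We next show that on this class of instances the worst case is no more than doubly exponential. We use the following bound [8, Theorem 1.1]. Consider a compact set in $\mathbb R^s$, $s\ge2$, defined by $l$ polynomial equations and weak inequalities, and a further polynomial $\psi$. Suppose that all of them have degree at most $4$ and integer coefficients of absolute value at most $B$. If the minimum of $\psi$ on the set is positive, then it is at least
$$\big(2^{4-s/2}\max\{B,2s+2l\}\,4^s\big)^{-s8^s}.\tag{3.6}$$

**Proposition 3.4.** *Consider any instance with $k=3$, all $m_i\ge2$, $\operatorname{cut}(m)=0$ and a unique **DNN** minimizer $Y^*$. If $Z^0=0$ and $\|Y^0\|\le n+1$, then **FRSMR** has $\|Y^t-Y^*\|<1$ for some $t\le(\beta+\frac1{1-\gamma})2^{2^{O(n^2)}}$.*

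*Proof.* The minimizer $Y^*$ is a lifting, so it is integral. Consider the pairs $(\Gamma,Y)$ in which $\Gamma$ is a square matrix with columns in the range of $\widehat V$, and
$$\|\Gamma\|^2=n+1,\qquad Y\in\mathcal Y,\qquad\|Y-Y^*\|^2\ge1.$$
They form a compact set. By uniqueness, $\psi=\|\Gamma\Gamma^T-Y\|^2+f(Y)$ is positive on it. Here $s,l=O(n^2)$ and $B=n^{O(1)}$.

By (3.6), every $t\ge1$ with $\|Y^t-Y^*\|\ge1$ satisfies $\|W^t-Y^t\|^2+f(Y^t)\ge2^{-2^{O(n^2)}}$. By (3.3), these quantities have sum at most $4(n+1)^2(\frac1{1-\gamma}+\frac\beta2)$. □

**Remark 3.5.**

1. Some restriction on the cuts in Theorem 3.2 is necessary. On the convex hull of the liftings, $\|Y-Y^*\|\le\sqrt2(n+1)f(Y)$. If $\mathcal Y_t$ is this hull, then (3.3) gives $\|Y^t-Y^*\|<1$ within $O(1+\beta n^3)$ iterations.
2. The experiments in [13] replace $L$ by $L+\alpha I$. This leaves the iterates unchanged if $\operatorname{trace}Y=n+1$ is among the constraints of $\mathcal Y_t$. With the sets $\mathcal W,\mathcal Y$, it is equivalent to adding $\alpha I$ to $Z^0$. In that case Theorem 3.2 applies to the shifted method started at $Z^0=-\alpha I$.

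### 3.2 Lower bound from the dual function

Lower bounds for **MC** are obtained in [13] by rounding up
$$g(Z)=\min_{Y\in\widetilde{\mathcal Y}}\langle L+Z,Y\rangle-(n+1)\lambda_{\max}(\widehat V^TZ\widehat V).$$
Here $\widetilde{\mathcal Y}$ is $\mathcal Y$ with the further equations $\sum_xY_{xi,xi}=m_i$. By [13, Theorem 3.2], $\max_Zg(Z)=p^*_{\mathbf{DNN}}$. Thus $g(Z)>0$ certifies that there is no separator with sizes $m$.

**Theorem 3.6.** *For the second instance,*
$$0<p^*_{\mathbf{DNN}}\le\min_{Y\in\mathcal F_r}f(Y)\le2^{-2^d}.$$
*Every rational $Z$ with $g(Z)>0$ has bit size at least $2^{d/2}$, when numerators and denominators are written in binary.*

*Proof.* The inequalities follow from Theorems 2.4 and 2.7. Let $Z$ have bit size $b$, and let $g_0$ be the first term of $g(Z)$. Then $g(Z)$ is an eigenvalue of
$$M=g_0I-(n+1)\Pi Z\Pi,\qquad\Pi=\widehat V\widehat V^T.$$
The projector $\Pi$ and the vertices of $\widetilde{\mathcal Y}$ are rational, of bit size $n^{O(1)}$. So there is a positive integer $a\le2^{b+n^{O(1)}}$ such that $aM$ is integral and $\|aM\|\le2^{2b+n^{O(1)}}$.

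The product of the nonzero eigenvalues of $aM$ is a nonzero integer. Hence $g(Z)>0$ implies $a\,g(Z)\ge\|aM\|^{-3n}$. Since $g(Z)\le2^{-2^d}$, we obtain $2^d\le(6n+1)b+n^{O(1)}$. Now use $n=O(d^{10})$ and $d\ge d_0$. □

This result is independent of the algorithm and of its starting point.

### 3.3 Upper bound from rounding

The rounding in [13, Section 3.3] extracts a vector $v$ from $Y^t$ by one of three rules:

- (a) column $0$;
- (b) the leading eigenvector $v_1$;
- (c) a sum $\sum_ic_i\lambda_iv_i$ over leading eigenpairs, with random weights $c_1\ge c_2\ge\dots>0$.

It then returns an $X\in\mathcal M_m$ that maximizes $\langle v,\binom1{\operatorname{vec}X}\rangle$. We take orthonormal eigenvectors, with the usual sign $e^Tv_1\ge0$.

**Theorem 3.7.** *Consider an $r$-admissible run on the first instance, and let $1\le t\le\beta2^{2^d}$.*

1. *If $\|Y^0-Y'\|\le n/100$, then rules (b) and (c) return a partition with positive cut, for every choice of the weights.*
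2. *If $\|Y^0-\widetilde Y\|\le\sqrt n/100$, then all three rules do so.*

*Proof.* Let $x'$ and $x^*$ be the unit vectors along $\binom1{\operatorname{vec}X'}$ and $\binom1{\operatorname{vec}X^*}$. By (2.12), $\|x'-x^*\|>1$. If a positive multiple of $v$ lies within $1/2$ of $x'$, then $\langle v,x'\rangle>\langle v,x^*\rangle$, so the output is not $X^*$. By Theorem 2.4, its cut is then positive.

Item 1: By (3.5) and (2.11), $Y^t/(n+1)=x'x'^T+\Delta$ with $\|\Delta\|\le0.02$. Let $\lambda_i$ now denote the eigenvalues of this scaled matrix. The Hoffman-Wielandt inequality gives
$$(\lambda_1-1)^2+\sum_{i\ge2}\lambda_i^2\le0.02^2 .$$
Since $\lambda_1v_1=\langle x',v_1\rangle x'+\Delta v_1$, the component of $v_1$ orthogonal to $x'$ has norm at most $0.021$. So $v_1$ lies within $0.03$ of $x'$ or of $-x'$. The second case contradicts $e^Tv_1\ge0$, because $e^Tx'=\sqrt{n+1}$ and $\|e\|=\sqrt{3n+1}$. This settles (b). For (c), the ordering of the weights gives $\|v/(c_1\lambda_1)-v_1\|\le0.021$.

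Item 2: The hypothesis of Item 1 holds by (2.11). Moreover, (3.5) gives $\|Y^t-\widetilde Y\|\le0.011\sqrt n+2$. By (2.11), the vector $Y^t_{:0}/\sqrt{n+1}$ lies within $0.02$ of $x'$. □

## 4 Conclusion

For unweighted vertex separator instances with a zero cut and a unique **DNN** minimizer, the worst-case time for **FRSMR** to approach the minimizer from the standard starts is doubly exponential. Strict feasibility after **FR**, sharpness and strict complementarity do not prevent this. Neither do redundant convex constraints or Lasserre cuts of fixed order.

The obstruction concerns the matrix iterates and exact certificates. By (3.3), the best objective value and residuals become small at a polynomial rate. Our graphs are also far larger than those tested in [13], so there is no conflict with the experiments there.

Two questions remain open. The first is to close the gap between $\sqrt n$ and $n^2$ in the top exponent. The second is whether the rounding rules can also fail for doubly exponentially long from the origin or the barycenter, since Theorem 3.7 covers warm starts only.

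## References

[1] A. Bhardwaj, C. Chen, and V. Narayanan. Optimal cuts and optimal faces of exact Max-Cut semidefinite relaxations. arXiv:2609.36827, 2026.

[2] T.N. Bui and C. Jones. Finding good approximate vertex and edge partitions is NP-hard. *Inform. Process. Lett.*, 42(3):153–159, 1992.

[3] C. Godsil and K. Meagher. *Erdős-Ko-Rado Theorems: Algebraic Approaches*. Cambridge University Press, 2016.

[4] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 10(2):139–154, 2001.

[5] T. Hakoniemi. Monomial-size vs. bit-complexity in sums-of-squares and polynomial calculus. arXiv:2105.07525, 2021.

[6] B. He, H. Liu, Z. Wang, and X. Yuan. A strictly contractive Peaceman-Rachford splitting method for convex programming. *SIAM J. Optim.*, 24(3):1011–1040, 2014.

[7] H. Hu. Sharp singularity-degree bounds for equality-generated SDP-RLT relaxations of binary programs. arXiv:2608.29945, 2026.

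[8] G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.*, 23(1):241–255, 2013.

[9] S. Kang. Benign degeneracy for first-order methods in exact Boolean moment-SOS relaxations. arXiv:2610.20270, 2026.

[10] S. Kang, X. Jiang, and H. Yang. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. *Math. Program.*, 2026. arXiv:2503.20142.

[11] S. Kang and H. Yang. Afterimage slow regions in first-order methods for linear conic programming. arXiv:2609.09449, 2026.

[12] P. Kothari, R. O'Donnell, and T. Schramm. SOS lower bounds with hard constraints: think global, act local. arXiv:1809.01207, 2018.

[13] X. Li, T.K. Pong, H. Sun, and H. Wolkowicz. A strictly contractive Peaceman-Rachford splitting method for the doubly nonnegative relaxation of the minimum cut problem. *Comput. Optim. Appl.*, 78:853–891, 2021. Numbering follows the preprint of October 22, 2019.

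[14] R. O'Donnell. SOS is not obviously automatizable, even approximately. In *Innovations in Theoretical Computer Science (ITCS)*, 2017.

[15] G. Pataki. Strict complementarity in semidefinite programming, singularity degree, and the (dis)connection of forward and backward errors. arXiv:2607.12942, 2026.

[16] P. Raghavendra and B. Weitz. On the bit complexity of sum-of-squares proofs. arXiv:1702.05139, 2017.

[17] J.F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10(4):1228–1248, 2000.
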